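\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Regularity at a Price:\\
The Nearest-Brenier Estimator of the Wasserstein Distance\\
Has Worst-Case Rate $n^{-1/d}$ in Dimension $d\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

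\begin{abstract}
Paty, d'Aspremont and Cuturi estimate the squared $2$-Wasserstein distance by fitting an $\ell$-strongly convex, $L$-smooth potential to two samples, then integrating the transport cost of its gradient against the source measure. They prove consistency, observe smaller errors than with unregularized optimal transport (OT), and leave the rate open. We determine the worst-case rate of this estimator when the constraints are global and $d\ge3$. For all $0\le\ell<L$, it is of order $n^{-1/d}$ over well-specified problems whose source density on the unit cube lies between $1/B$ and $B$, for a large enough constant $B$. Unregularized OT achieves $n^{-2/d}$ when $d\ge5$, so the regularization can square the number of samples required. In our example the source density depends on $n$, and the Monge map is affine. The map is a translation if $\ell<1<L$. The loss occurs out of sample: if the true potential satisfies the constraints with a margin, the in-sample cost of the same fit satisfies the faster bound. Without that margin and without uniform density bounds, we show that in the plane both versions can have error at least of order $n^{-1/3}$ (for $L\ne1$), whereas on the line the error is $O(n^{-1/2})$.
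\end{abstract}

\section{INTRODUCTION}

Applications of optimal transport (OT) to data must work with samples, and an empirical measure on $n$ points in $\R^d$, $d\ge3$, is typically at Wasserstein distance of order $n^{-1/d}$ from its limit \citep{dudley}. A natural response is to build prior knowledge into the estimator. \citet{paty} do so by requiring the Brenier potential to be $\ell$-strongly convex and $L$-smooth. Among such functions, their \emph{smooth strongly convex nearest Brenier} (SSNB) potential is one whose gradient brings the source sample closest to the target sample. Its transport cost under the source measure is their estimator of $W_2^2$. They show that this estimator is consistent when the true potential obeys the constraints. In their high-dimensional simulations it is more accurate than the distance between the two empirical measures. They do not determine its rate of convergence.

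\textbf{Rates for Distances and Rates for Maps.} The unregularized estimator has since turned out to be better than the figure $n^{-1/d}$ suggests. \citet{chizat} proved that it estimates $W_2^2$ at rate $n^{-2/d}$ when $d\ge5$. Over compactly supported measures this is optimal up to logarithms \citep{mnw}. A parallel literature studies the estimation of the Monge map under curvature constraints \citep{hr,mbnw,dnp}; see the survey by \citet{survey}. The closest work to ours is that of \citet{mbnw}. Their convex least squares estimator is essentially one step of the SSNB algorithm, and it estimates a bi-Lipschitz map in $L^2$ at rate $n^{-1/d}$, up to logarithms, in high dimension. Such bounds, like the consistency proof of \citet{paty}, limit the error of the fitted transport cost to about $n^{-1/d}$. They leave open whether the first-order errors cancel, as they do without regularization. We know of no earlier lower bound separating the SSNB estimator from unregularized OT.

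\textbf{Overfitting Bias.} A good estimate of a function need not give a good estimate of an integral of that function \citep{bickel}, and bias caused by overfitting is a familiar concern in semiparametric statistics \citep{dml}. Our example has a bias of this kind. The difficulty is to establish its sign and size for the solutions of a nonconvex random program whose constraints link all pairs of points.

\textbf{Contributions.} We consider the SSNB estimator with global constraints, which is the case covered by the consistency result of \citet{paty}.
\begin{enumerate}[leftmargin=18pt,itemsep=0pt]
\item For $d\ge3$ and any $0\le\ell<L$, we construct problems on which the estimator exceeds $W_2^2$ by a constant times $n^{-1/d}$ with probability at least $0.9$. The source density depends on $n$ but is bounded above and below uniformly in $n$. The Monge map is affine and strictly satisfies the constraints. The bound holds for every minimizer, for every admissible extension outside the sample, and for every iterate of alternating minimization started at an optimal plan.
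\item We deduce that the worst-case rate over such problems is exactly $n^{-1/d}$, without logarithmic factors. This is polynomially slower than unregularized OT for every $d\ge3$.
\item We locate the loss in the out-of-sample integration. If the true potential satisfies the constraints with a margin, the in-sample cost obeys the same error bound as unregularized OT.
\item In the plane, with $L\ne1$, no margin and no uniform density bounds, we prove a lower bound of order $n^{-1/3}$ for both versions. On the line, the estimator converges at the parametric rate.
\end{enumerate}
All proofs are in the appendix.

\section{NEAREST BRENIER ESTIMATION}

Fix $0\le\ell<L<\infty$, and let $\F_{\ell,L}$ be the set of $\ell$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. We write $\e_1,\dots,\e_d$ for the canonical basis and call the last coordinate of a point its \emph{height}.

\textbf{The Model.} Let $\mu$ be a compactly supported probability measure, $f_\star\in\F_{\ell,L}$, $T=\nabla f_\star$ and $\nu=T_\sharp\mu$. Gradients of convex functions are optimal maps, so $W_2^2(\mu,\nu)=\int\|x-T(x)\|^2d\mu$. We observe two independent i.i.d.\ samples of size $n$ from $\mu$ and $\nu$, with empirical measures $\hat\mu_n$ and $\hat\nu_n$. For $B\ge1$, let $\cP_B$ be the set of such pairs $(\mu,\nu)$ for which $\mu$ is supported on $[0,1]^d$, has a density with values in $[1/B,B]$ there, and $\|T(0)\|\le B$.

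\begin{definition}[\citealp{paty}]
An SSNB potential is a minimizer $\hat f$ of $W_2(\nabla f_\sharp\hat\mu_n,\hat\nu_n)$ over $f\in\F_{\ell,L}$. The SSNB estimator is
\[
\widehat W^2=\int\|x-\nabla\hat f(x)\|^2\,d\mu(x).
\]
\end{definition}

The objective only involves $\hat f$ at the sample points. \citet{paty} select a particular extension to $\R^d$ and compute the integral by Monte-Carlo. Our results hold for every extension in $\F_{\ell,L}$. We take the integral to be exact; by Jensen's inequality, Monte-Carlo noise can only increase the expected error.

\textbf{Fits.} In practice the problem is solved by updating the potential and the transport plan in turn. The next definition lets us treat global minimizers and such iterates together.

\begin{definition}\label{def:fit}
A function $\hat f\in\F_{\ell,L}$ is a \emph{fit} if there is a coupling $\hat\pi$ of $\hat\mu_n$ and $\hat\nu_n$ such that $\hat f$ minimizes $\int\|\nabla f(x)-y\|^2d\hat\pi$ over $\F_{\ell,L}$, and the minimum is at most $W_2^2(T_\sharp\hat\mu_n,\hat\nu_n)$.
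\end{definition}

We define $\widehat W^2$ for a fit by the same formula. Every SSNB potential is a fit, with $\hat\pi$ an optimal plan for the cost $\|\nabla\hat f(x)-y\|^2$. Suppose now that $T(x)=\lambda x+v$ with $\lambda>0$. An optimal plan between $\hat\mu_n$ and $\hat\nu_n$ is then also optimal for the cost $\|T(x)-y\|^2$. Least squares over $\F_{\ell,L}$ against this plan therefore gives a fit, and so does each later round of exact alternating minimization.

\textbf{The Benchmark.} For measures supported in a fixed ball, \citet[Theorem 2]{chizat} show that
\begin{equation}\label{eq:plugin}
\E\left|W_2^2(\hat\mu_n,\hat\nu_n)-W_2^2(\mu,\nu)\right|\le Cr_n,
\qquad
r_n=\begin{cases}n^{-1/2}&d\le3,\\ n^{-1/2}\log n&d=4,\\ n^{-2/d}&d\ge5,\end{cases}
\end{equation}
for $n\ge2$, where $C$ depends only on $d$ and the ball.

\section{THE PRICE OF REGULARITY}\label{sec:main}

\begin{theorem}\label{thm:lower}
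Let $d\ge3$ and $0\le\ell<\lambda<L$. There are $B,c_0,n_0>0$ and $v\in\R^d$, depending only on $d,\ell,L,\lambda$, with the following property. For every $n\ge n_0$ there is a pair $(\mu,\nu)\in\cP_B$, with Monge map $T(x)=\lambda x+v$ and $W_2(\mu,\nu)\ge1$, such that with probability at least $0.9$ every fit satisfies
\[
\widehat W^2\ \ge\ W_2^2(\mu,\nu)+c_0\,n^{-1/d}.
\]
If $\lambda=1$, one can take $v=\e_d$.
\end{theorem}

A matching upper bound follows by making the consistency proof of \citet{paty} quantitative.

\begin{theorem}\label{thm:rate}
Let $d\ge3$, $0\le\ell<L$, and let $B$ be large enough in terms of $d,\ell,L$. There are constants $c,C>0$ such that, for all large $n$ and every measurable choice of SSNB potential,
\[
c\,n^{-1/d}\ \le\ \sup_{(\mu,\nu)\in\cP_B}\E\left|\widehat W^2-W_2^2(\mu,\nu)\right|\ \le\ C\,n^{-1/d}.
\]
\end{theorem}

For $d\ge5$, accuracy $\epsilon$ on $\cP_B$ thus takes of order $\epsilon^{-d}$ samples with the SSNB estimator, and $O(\epsilon^{-d/2})$ samples without regularization. In Theorem~\ref{thm:lower} the distance $W_2(\mu,\nu)$ is bounded above and below, so the same gap holds for estimating $W_2$ itself.

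\textbf{The Example.} We work in $[0,m]^d$, divided into unit cells, and rescale at the end. Let $k$ be a large integer that does not depend on $n$, and set
\[
\Gamma=\max\{1,L/\lambda-1\},\qquad \delta=\frac1{8\Gamma},\qquad
m=\left\lfloor\left(\frac{n}{3k^4}\right)^{1/d}\right\rfloor .
\]
In the cell with corner $c\in\{0,\dots,m-1\}^d$ we place
\begin{itemize}[itemsep=0pt]
\item the $2k^2-1$ \emph{wire atoms} $c+ik^{-2}\e_j$, for $j\in\{1,2\}$ and $0\le i<k^2$;
\item one \emph{satellite} $c+\delta\e_d$, whose \emph{foot} is the wire atom $c$.
\end{itemize}
Let $\cR$ be the set of wire atoms and $\cS$ the set of satellites; together they are the \emph{atoms}. The wires form square grids in horizontal two-dimensional planes, and a satellite sits just above each node. Put $p_s=k$ for $s\in\cS$ and $p_a=p$ for $a\in\cR$, where $p$ is determined by $\sum_ap_a=n$. For large $n$,
\begin{equation}\label{eq:sizes}
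k^2\le p\le2k^2,\qquad 3k^4m^d\le n\le4k^4m^d .
\end{equation}
Let $\bar X$ equal the atom $a$ with probability $p_a/n$. Given $\bar X$, let $X$ be uniform on the cell of $\bar X$ with probability $k^{-20}$, and uniform on $\bar X+[0,k^{-10}]^d$ otherwise. The source measure $\mu$ is the law of $X/m$. All cells have the same mass, so the density of $\mu$ lies in $[k^{-20},k^{10d}]$.

\textbf{Where the Bias Comes From.} Think of $T$ as the identity, and suppose that a satellite receives $N$ source points and $M$ target points. If $N>M$, the surplus is matched to the wires below, and least squares lowers the image of the satellite by about $\delta(N-M)/N$. If $N<M$, the deficit is filled from the wires, which rise slightly. Within the sample these movements cancel, because a fit reproduces the mean of the target sample.

The estimator, however, weights the satellite by its expected count $k$ rather than by $N$. The satellites that move down tend to be those with $N>k$, so their movement is undercounted. The discrepancy per cell is
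\[
\delta\,\E\,\frac{(N-k)(N-M)_+}{N}\approx\frac\delta2 .
\]
It has the same sign in all cells. After rescaling, the mean of $\nabla\hat f_\sharp\mu$ is too high by an amount of order $1/m\asymp n^{-1/d}$.

The wires are designed so that this effect cannot be offset. They absorb the fluctuations of both samples at cost $O(\log k)$ per cell, far below the cost $\sqrt k$ of the satellites (Lemma~\ref{lem:cost}). This forces the plan to behave as described at most satellites. Moreover, the wires are horizontal, so shrinking their vertical displacements never violates a constraint between nearby wire atoms. This gives an $L^1$ bound on those displacements (Lemma~\ref{lem:vertical}).

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:rate} are worst-case statements. The density in the example oscillates at scale $n^{-1/d}$, and the proof takes $k$ very large. The theorems do not contradict the experiments of \citet{paty}, which use uniform sources and moderate $n$. They show that no general rate guarantee can reflect the advantage seen there. We do not treat the variant in which the constraints are imposed separately on the cells of a partition.
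\end{remark}

\section{IN-SAMPLE COST AND LOW DIMENSIONS}

\textbf{In-Sample Cost.} The mechanism above suggests replacing $\widehat W^2$ by
\[
\widetilde W^2=\int\|x-\nabla\hat f(x)\|^2\,d\hat\mu_n(x).
\]

\begin{proposition}\label{prop:insample}
Let $\mu$ be supported in $[0,1]^d$, let $\|T(0)\|\le B$, and let $f_\star\in\F_{\ell+\gamma,L-\gamma}$ for some $\gamma>0$. For every measurable choice of fit and $n\ge2$,
\[
\E\left|\widetilde W^2-W_2^2(\mu,\nu)\right|\le C(d,L,\gamma,B)\,r_n .
\]
\end{proposition}

This applies to the example of Theorem~\ref{thm:lower}. There, one and the same potential gives a polynomially worse estimate when its cost is integrated against the true source measure than against the sample.

\textbf{The Plane.} The margin $\gamma$ cannot be dropped. When a constraint is tight at $f_\star$, moving a light atom sideways by $s$ can force a contraction of order $s^2$ on the bulk of the mass. This gives a second source of error, present already in dimension two.

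\begin{proposition}\label{prop:plane}
Let $d=2$, $0\le\ell<L$, $L\ne1$ and $T(x)=Lx$. There is $c_0>0$ such that for all large $n$ there is a measure $\mu$ with a density, supported in $[-2,2]^2$, for which the following holds with probability at least $1/3$. For every SSNB potential, both $\widehat W^2$ and $\widetilde W^2$ differ from $W_2^2(\mu,\nu)$ by at least $c_0n^{-1/3}$.
\end{proposition}

These densities are not bounded uniformly in $n$, and we do not know whether the exponent $1/3$ is sharp.

\textbf{The Line.} Neither effect can occur when $d=1$, where the SSNB problem is a constrained isotonic regression \citep{paty}.

\begin{proposition}\label{prop:line}
Let $d=1$, let $\mu$ be supported in $[0,1]$, $f_\star\in\F_{\ell,L}$ and $|T(0)|\le B$. For every measurable choice of SSNB potential, $\E|\widehat W^2-W_2^2(\mu,\nu)|\le C(L,B)\,n^{-1/2}$.
\end{proposition}

\section{CONCLUSION}

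With global constraints and $d\ge3$, the worst-case rate of the SSNB estimator on $\cP_B$, for large $B$, is $n^{-1/d}$. No fixed choice of $\ell<L$ improves it, and neither does further smoothness of the Monge map, since the map in our example is affine. Using the in-sample cost restores the bound known for unregularized OT, provided that the constraints hold with a margin. The rate for a fixed smooth source density, and the exact exponent in the plane, remain open.

\appendix
\section{PROOFS}

We use $W_2$ for any two finite measures of equal mass, without normalization, and write $[a]$ for the unit mass at $a$.

\subsection{Standard tools}

For $\alpha<\beta$, let $\G_{\alpha,\beta}$ be the set of differentiable $g:\R^d\to\R$ such that $g-\frac\alpha2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-g$ are convex. We use the interpolation theorem of \citet{wells} and \citet{thg}; see also \citet[Proposition 3.2 and Theorem 3.4]{alm}, applied to $g-\frac{\alpha+\beta}4\|\cdot\|^2$. Numbers $u_a$ and vectors $w_a$, indexed by finitely many points $a\in\R^d$, are the values and gradients of some $g\in\G_{\alpha,\beta}$ if and only if, for all ordered pairs $(a,b)$,
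\begin{equation}\label{eq:interp}
I_{ab}(u,w):=u_b-u_a-\tfrac12\dotp{w_a+w_b}{b-a}
+\frac{\dotp{w_b-w_a-\alpha(b-a)}{w_b-w_a-\beta(b-a)}}{2(\beta-\alpha)}\le0 .
\end{equation}

The next two lemmas are known in substance \citep{peyre,ast}. We include proofs because we need singular measures in the first and the dependence on $B$ in the second.

\begin{lemma}\label{lem:flow}
Let $\rho,\sigma$ be compactly supported measures of equal mass, and let $J\in L^2(\sigma;\R^d)$ satisfy $\int\psi\,d(\rho-\sigma)=\int\dotp{\nabla\psi}{J}\,d\sigma$ for all smooth $\psi$. Then $W_2(\rho,\sigma)\le2\|J\|_{L^2(\sigma)}$.
\end{lemma}

\begin{proof}
The curve $\sigma_t=(1-t)\sigma+t\rho$ solves the continuity equation with velocity $J\,d\sigma/d\sigma_t$. Since $\sigma_t\ge(1-t)\sigma$, this velocity has $L^2(\sigma_t)$ norm at most $(1-t)^{-1/2}\|J\|_{L^2(\sigma)}$. The integral of that norm over $[0,1]$ bounds $W_2(\sigma_0,\sigma_1)$ \citep[Theorem 8.3.1]{ags}.
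\end{proof}

\begin{lemma}\label{lem:empirical}
Let $d\ge3$ and let $\mu$ be a probability measure on $[0,1]^d$ with density at least $1/B$. Then $\E W_2^2(\hat\mu_n,\mu)\le C_dB\,n^{-2/d}$.
\end{lemma}

\begin{proof}
Let $K=\lfloor n^{1/d}\rfloor$, and let $H_n,H$ be the histogram densities of $\hat\mu_n,\mu$ on the grid of side $1/K$. Each is within $\sqrt d/K$ of the original measure in $W_2$, and $H\ge1/B$. Let $u_q$, $q\in\mathbb N^d$, be the coefficients of $H_n-H$ in the orthonormal cosine basis. Then $u_0=0$, $\E u_q^2\le2^d/n$ and $\sum_q\E u_q^2\le K^d/n\le1$. Solve $-\Delta\phi=H_n-H$ with Neumann conditions and apply Lemma~\ref{lem:flow} with $J=\nabla\phi/H$. Splitting the sum at $\|q\|=K$ gives
\[
\E W_2^2(H_n,H)\le4B\sum_{q\ne0}\frac{\E u_q^2}{\pi^2\|q\|^2}\le C_dB\left(\frac{K^{d-2}}n+\frac1{K^2}\right).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

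We use the measure $\mu$ of Section~\ref{sec:main}. Constants $C$ depend only on $d,\ell,L,\lambda$, and never on $k$, $n$ or $v$. We take $k$ large, and then $n$ large given $k$. To count quantities per cell, we write
\[
A\preceq t\quad\text{for}\quad A\le C\,t\,m^d .
\]

\paragraph{Step 1: rescaling.}
Let $P$ be the law of $X$. Write the source sample as $X_i/m$ and the target sample as $T(Y_j/m)$, where the $2n$ pairs $(\bar X_i,X_i)$ and $(\bar Y_j,Y_j)$ are independent copies of $(\bar X,X)$. Put $\alpha=\ell/\lambda-1\in[-1,0)$, $\beta=L/\lambda-1>0$ and $\G=\G_{\alpha,\beta}$. Functions in $\G$ have $\Gamma$-Lipschitz gradients. The relation
\begin{equation}\label{eq:rescale}
\nabla\hat f(x)=T(x)+\frac\lambda m\nabla g(mx)
\end{equation}
identifies $\hat f\in\F_{\ell,L}$ with $g\in\G$, up to additive constants. If $\hat f$ is a fit, there is a doubly stochastic matrix $(\hat\pi_{ij})$ such that $g$ minimizes
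\[
q(g)=\sum_{i,j}\hat\pi_{ij}\|X_i+\nabla g(X_i)-Y_j\|^2
\]
over $\G$, and $q(g)\le W_2^2(\sum_i[X_i],\sum_j[Y_j])$. These conditions do not involve $v$. Adding a linear function preserves $\G$, so
\begin{equation}\label{eq:mean}
\sum_i\nabla g(X_i)=\sum_i(Y_i-X_i).
\end{equation}

Let $N_a$ and $M_a$ be the numbers of $\bar X_i$ and $\bar Y_j$ equal to the atom $a$. Set $N=\sum_aN_a[a]$, $M=\sum_aM_a[a]$ and $D=\sum_{s\in\cS}|N_s-M_s|$.

\paragraph{Step 2: transport along the wires is cheap.}

\begin{lemma}\label{lem:cost}
With probability at least $1-C/\log k$, we have $W_2(N,M)\le\delta\sqrt D+m^{d/2}\log k$.
\end{lemma}

\begin{proof}
Leave mass $\min(N_s,M_s)$ in place at each satellite, and move the rest to its foot. From $N$ and $M$ we obtain two measures of equal mass on $\cR$,
\[
\rho=\sum_{a\in\cR}N_a[a]+\sum_{s\in\cS}(N_s-M_s)_+[s-\delta\e_d],\qquad
\rho'=\sum_{a\in\cR}M_a[a]+\sum_{s\in\cS}(M_s-N_s)_+[s-\delta\e_d].
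\]
Lifting a coupling of $\rho$ and $\rho'$ back to the satellites changes the displacement by $\pm\delta\e_d$ on mass at most $D$. Hence $W_2(N,M)\le\delta\sqrt D+W_2(\rho,\rho')$.

Let $\sigma=\E\rho=\E\rho'$, whose weights lie in $[p,2p]$. Let $\omega=\rho(\cR)/\sigma(\cR)$ and $\xi=\rho-\omega\sigma$. Given $\psi:\cR\to\R$, extend it to each satellite by its value at the foot. Moving one of the $2n$ sample points from $a$ to $b$ changes $\rho(\psi)$ by at most $|\psi(a)|+|\psi(b)|$. The Efron--Stein inequality gives $\Var\rho(\psi)\le8p\sum_{a\in\cR}\psi(a)^2$. In particular $\omega\in[1/2,2]$ with probability tending to $1$ as $n\to\infty$. If $\bar\psi$ is the $\sigma$-average of $\psi$, then $\xi(\psi)=(\rho-\sigma)(\psi-\bar\psi)$ and $\sum_{\cR}(\psi-\bar\psi)^2\le2\sum_{\cR}\psi^2$. Therefore
\begin{equation}\label{eq:white}
\E\,\xi(\psi)^2\le16p\sum_{a\in\cR}\psi(a)^2 .
\end{equation}

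Define an oriented graph on $\cR$. Its \emph{short} edges join consecutive wire atoms in directions $\e_1,\e_2$; they have length $l_e=k^{-2}$ and are given mass $t_e=p/4$. Its \emph{long} edges join neighbouring cell corners in directions $\e_3,\dots,\e_d$; they have $l_e=1$ and $t_e=1$. Form $\sigma'$ from $\sigma$ by taking mass $t_e$ from the initial vertex $e^-$ of each edge and spreading it uniformly on the edge. A vertex gives up at most $p/2+d\le p$, so $\sigma'\ge0$.

Let $\Phi$ be any flow with $\xi(\psi)=\sum_e\Phi_e(\psi(e^+)-\psi(e^-))$ for all $\psi$. For smooth $\psi$,
\[
(\rho-\omega\sigma')(\psi)=\sum_e\int_0^1\big(\Phi_e-\omega t_e(1-u)\big)\dotp{\nabla\psi(e^-+u(e^+-e^-))}{e^+-e^-}\,du .
\]
When $\omega\in[1/2,2]$, Lemma~\ref{lem:flow} therefore gives
\begin{equation}\label{eq:energy}
W_2^2(\rho,\omega\sigma')\le16\sum_e\frac{l_e^2}{t_e}\Phi_e^2+16\sum_el_e^2t_e .
\end{equation}
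The second sum is $\preceq1$ by \eqref{eq:sizes}. We call the first sum the energy of $\Phi$, and build $\Phi$ as the sum of two flows.

The first flow gathers the charge $\xi$ of each cell at its corner, along the two wires of that cell. Each flux is the charge of fewer than $k^2$ atoms, so its second moment is at most $16pk^2$ by \eqref{eq:white}. The expected energy is $\preceq2k^2\cdot(4k^{-4}/p)\cdot16pk^2$, that is, $\preceq1$.

The second flow balances the resulting charges $\zeta_c$ at the corners. They sum to zero, and $\E(\sum_c\psi_c\zeta_c)^2\le Ck^4\sum_c\psi_c^2$ by \eqref{eq:white}. The resistance $\sum l_e^2/t_e$ between neighbouring corners is at most $4k^{-4}$ in directions $1,2$, and is $1$ in the other directions. Let $\mathcal L$ be the Laplacian of the grid $\{0,\dots,m-1\}^d$ with conductances $\kappa_1=\kappa_2=k^4$ and $\kappa_j=1$ for $j\ge3$. Its electrical flow has energy at most $4\dotp\zeta{\mathcal L^{-1}\zeta}$. The eigenvalues of $\mathcal L$ are
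\[
\sum_j4\kappa_j\sin^2\frac{\pi q_j}{2m}\ \ge\ \frac4{m^2}\sum_j\kappa_jq_j^2,\qquad q\in\{0,\dots,m-1\}^d .
\]
Expanding $\zeta$ in an orthonormal eigenbasis bounds the expected energy by
\[
C\sum_{q\ne0}\frac{m^2}{q_1^2+q_2^2+k^{-4}(q_3^2+\dots+q_d^2)} .
\]
The terms with $q_1=q_2=0$ contribute at most $Ck^4m^{d-1}$, which is $\preceq1$ for large $n$. For fixed $q_3,\dots,q_d$, the other terms contribute at most
\[
Cm^2\sum_{i=1}^m\frac{i}{i^2+k^{-4}q_3^2}\le Cm^2\left(1+\log\frac{k^2m}{1+q_3}\right).
\]
The average of the bracket over $q_3$ is at most $C\log k$. So the expected energy is $\preceq\log k$.

The same argument applies to $\rho'$, with the same $\omega$ and $\sigma'$. We conclude by \eqref{eq:energy}, the triangle inequality and Markov's inequality.
\end{proof}

\paragraph{Step 3: a good event.}
Call an atom $a$ \emph{regular} if $|N_a-p_a|$ and $|M_a-p_a|$ are both at most $\sqrt{p_a}\log k$. Regular atoms have $N_a\ge p_a/2$. For a regular satellite put
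\[
Z_s=\frac{(N_s-k)(N_s-M_s)_+}{N_s},
\]
and put $Z_s=0$ for the other satellites. Then $|Z_s|\le4\log^2k$. Let $\varepsilon^2=\sum_i(\|X_i-\bar X_i\|^2+\|Y_i-\bar Y_i\|^2)$. We claim that with probability at least $0.9$ all of the following hold:
\begin{enumerate}[label=(E\arabic*),itemsep=0pt]
\item $D\le100\sqrt k\,m^d$ and $W_2(N,M)\le\delta\sqrt D+m^{d/2}\log k$;
\item $\sum_{a\text{ not regular}}(p_a+N_a+M_a)^2\le k^{-30}m^d$;
\item $\sum_sZ_s\ge m^d/4$;
\item $\varepsilon^2\le k^{-14}m^d$;
\item $\|\sum_i(X_i-Y_i)\|\le m^d/k$;
\item $W_2^2(\sum_i[X_i],nP)\le k^{25}m^d$.
\end{enumerate}

Since $\E D\le\sqrt{2k}\,m^d$, Lemma~\ref{lem:cost} shows that (E1) fails with probability at most $0.02+C/\log k$. Each of the other failure probabilities can be made arbitrarily small, as follows.

By Chernoff's bound, an atom fails to be regular with probability at most $4e^{-(\log k)^2/3}$. By Cauchy--Schwarz, the sum in (E2) has expectation $\preceq k^6e^{-(\log k)^2/6}$. Next, $\E\|X-\bar X\|^2\le2dk^{-20}$, so $\E\varepsilon^2\preceq k^{-16}$. The left side of (E5) has expectation at most $Cm\sqrt n\le Ck^2m^{1+d/2}$, which is $o(m^d)$ because $d\ge3$. By Lemma~\ref{lem:empirical}, the left side of (E6) has expectation at most $Cnm^2k^{20}n^{-2/d}\preceq k^{24}$. Markov's inequality handles these four events.

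For (E3), note that $N_s$ and $M_s$ converge as $n\to\infty$ to independent Poisson variables of mean $k$. If we then let $k\to\infty$, $Z_s$ converges in law to $G(G-G')_+$, where $G,G'$ are independent standard normal variables. The limit has mean $1/2$. The bound $|Z_s|\le2|N_s-k||N_s-M_s|/k$ shows that $Z_s$ is bounded in $L^2$. Hence $\E Z_s\ge1/3$ for large $k$ and $n$. Moving one sample point changes at most two of the $Z_s$, so Efron--Stein gives $\Var\sum_sZ_s\le Cn\log^4k=o(m^{2d})$. Chebyshev's inequality proves the claim.

From now on we assume (E1)--(E6) and fix an arbitrary fit. The rest of the proof is deterministic.

\paragraph{Step 4: passing to the atoms.}
Let $\pi_{ab}$ be the sum of the $\hat\pi_{ij}$ with $\bar X_i=a$ and $\bar Y_j=b$. This is a coupling of $N$ and $M$. For $g'\in\G$ put
\[
\bar q(g')=\sum_{a,b}\pi_{ab}\|a+\nabla g'(a)-b\|^2,
\]
so that $|\sqrt{q(g')}-\sqrt{\bar q(g')}|\le C\varepsilon$. The gradient vectors $(\nabla g'(a))_a$, $g'\in\G$, form a closed convex set, so $\bar q$ has a minimizer $\bar g\in\G$. Write
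\[
w_a=\nabla\bar g(a),\qquad h_a=\dotp{w_a}{\e_d},\qquad r_{ab}=a+w_a-b,
\]
\[
Q=\sum_{a,b}\pi_{ab}\|r_{ab}\|^2,\qquad V=\sum_aN_a\|w_a\|^2,\qquad\Lambda=\sum_{a,b}\pi_{ab}\|r_{ab}\|\,\|w_a\| .
\]
The bound on $q(g)$ in Step 1 gives $\sqrt Q\le W_2(N,M)+C\varepsilon$. The map $\mathrm{id}+\nabla\bar g$ is the gradient of a convex function, so it is optimal, and
\[
\sqrt V=W_2\big(N,(\mathrm{id}+\nabla\bar g)_\sharp N\big)\le W_2(N,M)+\sqrt Q .
\]
With (E1) and (E4) we obtain
\begin{equation}\label{eq:QV}
Q-\delta^2D\preceq k^{1/3},\qquad Q+V+\Lambda+\sum_{a,b}\pi_{ab}\|a-b\|^2\preceq k^{1/2}.
\end{equation}
Since $g$ minimizes $q$, we also have $\sqrt{\bar q(g)}\le\sqrt Q+C\varepsilon$. The projection inequality for the least squares problem $\bar q$ then yields
\begin{equation}\label{eq:close}
\sum_aN_a\|\nabla g(a)-w_a\|^2\le\bar q(g)-Q\preceq k^{-6}.
\end{equation}

\paragraph{Step 5: vertical variations.}
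Let
\[
R_a=\sum_b\pi_{ab}\dotp{r_{ab}}{\e_d}=N_ah_a-\sum_b\pi_{ab}(b-a)_d .
\]
Without the curvature constraints, every $R_a$ would vanish. The following lemma is a substitute for these equations.

\begin{lemma}\label{lem:vertical}
We have $\sum_{s\in\cS}|R_s|\le C\Lambda$ and $\sum_{a\in\cR}N_a|h_a|\preceq k^{1/2}$.
\end{lemma}

\begin{proof}
Consider two choices of numbers $\eta_a\in[-1,1]$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\eta_s=\sign R_s$ on $\cS$, and $\eta_a=0$ on $\cR$;
\item $\eta_a=\sign h_a$ on $\cR$, and $\eta_s=0$ on $\cS$.
\end{enumerate}
Let $u_a=\bar g(a)$ and $w'_a=w_a-\tau\eta_a\e_d$, for small $\tau>0$. We examine the conditions \eqref{eq:interp} for $(u,w')$.

Suppose that $a,b$ are wire atoms of equal height. Then $I_{ab}$ depends on $h_a,h_b$ only through the term $(h_a-h_b)^2/(2(\beta-\alpha))$. In case (i) this term is unchanged. In case (ii), for $\tau$ below the smallest nonzero $|h_a|$, the change is soft thresholding at level $\tau$, which is $1$-Lipschitz. In both cases $I_{ab}(u,w')\le0$.

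All other pairs of distinct atoms satisfy $\|a-b\|\ge\delta$. For these pairs, the bound $\|w_a-w_b\|\le\Gamma\|a-b\|$ gives
\[
I_{ab}(u,w')\le I_{ab}(u,w)+C\tau\|a-b\|+C\tau^2\le C\tau\|a-b\|^2 .
\]

The function $I_{ab}$ is convex, and $I_{ab}(0,0)=-\frac{|\alpha|\beta}{2(\beta-\alpha)}\|a-b\|^2$. So for a suitable constant $C'$ and all small $\tau$, the data $(1-C'\tau)(u,w')$ satisfy all the conditions \eqref{eq:interp}. They cannot improve on $\bar g$. Differentiating $\bar q$ at $\tau=0$ gives
\[
\sum_{a,b}\pi_{ab}\dotp{r_{ab}}{-\eta_a\e_d-C'w_a}\ge0,
\qquad\text{hence}\qquad\sum_a\eta_aR_a\le C'\Lambda .
\]
Case (i) is the first claim. Case (ii) gives
\[
\sum_{a\in\cR}N_a|h_a|\le C'\Lambda+\sum_{a,b}\pi_{ab}|(b-a)_d| .
\]
A nonzero difference of heights is at least $\delta$, so $|(b-a)_d|\le\|a-b\|^2/\delta$. The second claim follows from \eqref{eq:QV}.
\end{proof}

\paragraph{Step 6: the plan near the satellites.}
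Put $\theta=k^{-1/6}$, with $k$ so large that $\theta\le\delta/2$. Call a wire atom $a$ \emph{loose} if $\|w_a\|>\theta$, and call a satellite loose if its foot is loose. The number of loose wire atoms is at most $k^{-30}m^d+2V/(p\theta^2)\preceq k^{-7/6}$. The same bound holds for loose satellites.

A satellite $s$ that is not loose has $\|w_s\|\le\theta+\Gamma\delta\le1/4$. Every atom $b\ne s$ is either a wire atom with $(b-s)_d=-\delta$, or is at distance at least $1-\delta$ from $s$. Hence
\begin{equation}\label{eq:far}
s\in\cS\text{ not loose},\quad b\ne s,\quad\|r_{sb}\|<\tfrac12
\quad\Longrightarrow\quad b\in\cR\ \text{ and }\ (b-s)_d=-\delta .
\end{equation}

Call a satellite $s$ \emph{safe} if it is regular, it is not loose, and no loose atom $a$ has $\|r_{as}\|<1/2$. Satellites are at mutual distance at least $1$, so each loose atom violates the last condition for at most one $s$. Thus
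\begin{equation}\label{eq:unsafe}
\#\{\text{regular satellites that are not safe}\}\preceq k^{-7/6}.
\end{equation}
Call $s$ \emph{calm} if it is safe and $\|w_s\|\le\theta$. At most $2V/(k\theta^2)\preceq k^{-1/6}$ safe satellites fail to be calm. A regular satellite has $|N_s-M_s|\le2\sqrt k\log k$, so with (E2) and \eqref{eq:unsafe},
\begin{equation}\label{eq:calm}
D-\sum_{s\text{ calm}}|N_s-M_s|\preceq k^{1/3}\log k .
\end{equation}

Let $\Xi_s=\min(N_s,M_s)-\pi_{ss}\ge0$. The mass that $\pi$ sends from $s$ to other atoms is $(N_s-M_s)_++\Xi_s$. The mass that $s$ receives from other atoms is $(M_s-N_s)_++\Xi_s$. Define $\chi_{aa}=0$ and, for $a\ne b$,
\[
\chi_{ab}=\one\{a\text{ is a calm satellite}\}+\one\{b\text{ is a safe satellite}\} .
\]
Then
\begin{equation}\label{eq:chi}
\sum_{a,b}\pi_{ab}\chi_{ab}\ge\sum_{s\text{ calm}}|N_s-M_s|+\sum_{s\text{ safe}}\Xi_s .
\end{equation}

Call a pair $(a,b)$ \emph{main} if $\chi_{ab}>0$ and $\|r_{ab}\|<1/2$, and let $Q'$ be the contribution of all other pairs to $Q$. Consider a main pair. If $a$ is calm, then $b\in\cR$ by \eqref{eq:far}. If $b$ is safe, then $a$ is not loose, and \eqref{eq:far} shows that $a$ is a wire atom. In both cases
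\begin{equation}\label{eq:main}
\chi_{ab}=1,\qquad\|w_a\|\le\theta,\qquad\|r_{ab}\|\ge\delta-\theta .
\end{equation}
For any other pair, $\chi_{ab}=0$ or $\|r_{ab}\|\ge1/2$. As $\delta\le1/8$, this implies $(\delta-\theta)^2\chi_{ab}\le\frac12\|r_{ab}\|^2$. Summing over all pairs,
\[
Q\ge(\delta-\theta)^2\sum_{a,b}\pi_{ab}\chi_{ab}+\tfrac12Q' .
\]
We combine this with \eqref{eq:chi}, \eqref{eq:calm}, the first bound in \eqref{eq:QV}, and $\theta D\preceq k^{1/3}$. The result is
\begin{equation}\label{eq:rest}
Q'+\sum_{s\text{ safe}}\Xi_s\preceq k^{1/3}\log k .
\end{equation}
This improves our bound on $\Lambda$. Using \eqref{eq:main} on main pairs and Cauchy--Schwarz on the others,
\begin{equation}\label{eq:Lambda}
\Lambda\le\frac{2\theta}\delta Q+\sqrt{Q'V}\preceq k^{5/12}\log k .
\end{equation}

For a safe satellite $s$, the definition of $R_s$ gives
\[
N_sh_s+\delta(N_s-M_s)_+=R_s-\delta\,\Xi_s+\sum_{b\ne s}\pi_{sb}\big((b-s)_d+\delta\big).
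\]
By \eqref{eq:far}, only pairs with $\|r_{sb}\|\ge1/2$ contribute to the last sum. These pairs are not main, and they satisfy $|(b-s)_d+\delta|\le\|r_{sb}\|+3/8\le4\|r_{sb}\|^2$. Lemma~\ref{lem:vertical}, \eqref{eq:rest} and \eqref{eq:Lambda} now yield
\begin{equation}\label{eq:sat}
\sum_{s\text{ safe}}\big|N_sh_s+\delta(N_s-M_s)_+\big|\preceq k^{5/12}\log k .
\end{equation}

\paragraph{Step 7: the vertical bias.}
We estimate $\sum(p_a-N_a)h_a$ over the regular atoms, in three groups. For safe satellites, $|k-N_s|/N_s\le2k^{-1/2}\log k$, so \eqref{eq:sat} gives
\[
\sum_{s\text{ safe}}\big|(k-N_s)h_s-\delta Z_s\big|\preceq k^{-1/12}\log^2k .
\]
For the regular satellites that are not safe, \eqref{eq:unsafe} gives $\sum|Z_s|\preceq k^{-7/6}\log^2k$ and
\[
\sum|k-N_s|\,|h_s|\le\Big(\sum\frac{(k-N_s)^2}{N_s}\Big)^{1/2}V^{1/2}\preceq k^{-1/3}\log k .
\]
For regular wire atoms, $|p-N_a|/N_a\le2k^{-1}\log k$, so Lemma~\ref{lem:vertical} gives $\sum|p-N_a|\,|h_a|\preceq k^{-1/2}\log k$. By (E3), we conclude that
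\begin{equation}\label{eq:drift}
\sum_{a\text{ regular}}(p_a-N_a)h_a\ge\Big(\frac\delta4-Ck^{-1/12}\log^2k\Big)m^d .
\end{equation}

It remains to return to $g$ and $P$. By \eqref{eq:QV}, \eqref{eq:close} and (E4), we have $\sum_i\|\nabla g(X_i)\|^2\preceq k^{1/2}$. Since $\nabla g$ is $\Gamma$-Lipschitz, (E6) and the coupling $(\bar X,X)$ give
\begin{equation}\label{eq:L2}
n\int\|\nabla g\|^2dP\preceq k^{25},\qquad\sum_ap_a\|\nabla g(a)\|^2\preceq k^{25}.
\end{equation}
We have the following four estimates:
\begin{align*}
\Big|n\int\partial_dg\,dP-\sum_ap_a\partial_dg(a)\Big|&\le n\Gamma\,\E\|X-\bar X\|\preceq k^{-6},\\
\Big|\sum_aN_a\partial_dg(a)\Big|&\le m^d/k+\Gamma\sqrt n\,\varepsilon\preceq k^{-1},\\
\sum_{a\text{ not regular}}|p_a-N_a|\,|\partial_dg(a)|&\preceq(k^{-30}\cdot k^{25})^{1/2},\\
\sum_{a\text{ regular}}|p_a-N_a|\,|\partial_dg(a)-h_a|&\preceq(k^2\log^2k\cdot k^{-6})^{1/2}.
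\end{align*}
The second uses \eqref{eq:mean}, (E4) and (E5). The third uses Cauchy--Schwarz with (E2) and \eqref{eq:L2}. The fourth uses Cauchy--Schwarz with \eqref{eq:close}, since there are $2k^2m^d$ atoms and each regular one has $(p_a-N_a)^2/N_a\le2\log^2k$. Together with \eqref{eq:drift}, they show that for large $k$,
\begin{equation}\label{eq:final}
n\int\partial_dg\,dP\ge\frac\delta5m^d .
\end{equation}

\paragraph{Step 8: conclusion.}
Fix such a $k$, and let $U=\nabla\hat f-T$. By \eqref{eq:sizes}, \eqref{eq:rescale}, \eqref{eq:L2} and \eqref{eq:final}, there are $c_1,C_1>0$, independent of $n$, $v$ and the fit, such that
\[
\int\dotp U{\e_d}\,d\mu\ge\frac{c_1}m,\qquad\|U\|_{L^2(\mu)}\le\frac{C_1}m .
\]
Take $v=t\e_d$ with $t>0$. Then
\[
\widehat W^2-W_2^2(\mu,\nu)=\int\Big(2\dotp{(\lambda-1)x+v}{U}+\|U\|^2\Big)d\mu
\ge\frac2m\Big(tc_1-|\lambda-1|\sqrt d\,C_1\Big).
\]
Choose $t=1+|\lambda-1|\sqrt d\,(1+C_1/c_1)$, which equals $1$ when $\lambda=1$. The right side is then at least $2c_1/m\ge2c_1n^{-1/d}$. Also $\|T(x)-x\|\ge1$ on the cube, so $W_2(\mu,\nu)\ge1$. Finally, $(\mu,\nu)\in\cP_B$ with $B=\max\{k^{10d},t\}$. \qed

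\subsection{Proof of Theorem~\ref{thm:rate}}

The lower bound is Theorem~\ref{thm:lower} with $\lambda=(\ell+L)/2$. For the upper bound we follow the consistency proof of \citet{paty}. Since $\widehat W=W_2(\mu,\nabla\hat f_\sharp\mu)$, every fit satisfies
\begin{align*}
|\widehat W-W_2(\mu,\nu)|\le W_2(\nabla\hat f_\sharp\mu,\nu)
&\le LW_2(\mu,\hat\mu_n)+W_2(T_\sharp\hat\mu_n,\hat\nu_n)+W_2(\hat\nu_n,\nu)\\
&\le2LW_2(\mu,\hat\mu_n)+2W_2(\hat\nu_n,\nu).
\end{align*}
The measure $\hat\nu_n$ has the same law as $T_\sharp\hat\mu_n$. By Lemma~\ref{lem:empirical}, the right side has second moment at most $C_dL^2Bn^{-2/d}$. As $W_2(\mu,\nu)$ is bounded on $\cP_B$, the bound on the difference of squares follows. \qed

\subsection{Proof of Proposition~\ref{prop:insample}}

Here constants depend on $d,L,\gamma,B$. Let $Q_0=W_2^2(T_\sharp\hat\mu_n,\hat\nu_n)$. Applying \eqref{eq:plugin} to the pair $(\nu,\nu)$ gives $\E Q_0\le Cr_n$. Write $z=\nabla\hat f(x)$ and let $\hat\pi$ be as in Definition~\ref{def:fit}, so that $\int\|z-y\|^2d\hat\pi\le Q_0$.

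We first recall a standard stability argument \citep[cf.][]{hr,mbnw}. By the triangle inequality, there is a coupling $(x,x')$ of $\hat\mu_n$ with itself for which $\|z-T(x')\|_{L^2}\le2\sqrt{Q_0}$. The function $\hat f$ is convex, $f_\star$ is $\gamma$-strongly convex, and the two marginals agree. Hence
\[
\int\dotp{z-T(x')}{x-x'}\ge\frac\gamma2\int\|x-x'\|^2 .
\]
So $\|x-x'\|_{L^2}\le4\sqrt{Q_0}/\gamma$, and $\int\|z-T(x)\|^2d\hat\mu_n\le CQ_0$.

With $t=\gamma/(L+1)$, both functions $f_\star\pm t(f_\star-\frac12\|\cdot\|^2)$ lie in $\F_{\ell,L}$. Testing the optimality of $\hat f$ against them gives
\begin{equation}\label{eq:normal}
t\Big|\int\dotp{z-y}{T(x)-x}\,d\hat\pi\Big|\le\int\dotp{z-y}{T(x)-z}\,d\hat\pi\le CQ_0 .
\end{equation}
Let $\varphi=\|\cdot\|^2-2f_\star$ and $\psi=\|\cdot\|^2-2f_\star^*$, where the convex conjugate $f_\star^*$ is $1/\gamma$-smooth. Then $W_2^2(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu$ and $\nabla\psi(T(x))=2(T(x)-x)$. Smoothness gives
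\begin{align*}
\|x-z\|^2&=\varphi(x)+\psi(z)+O(\|z-T(x)\|^2),\\
\psi(z)&=\psi(y)+2\dotp{T(x)-x}{z-y}+O(\|z-y\|^2+\|z-T(x)\|^2).
\end{align*}
Integrating against $\hat\pi$ and using \eqref{eq:normal}, we get
\[
\widetilde W^2-W_2^2(\mu,\nu)=\int\varphi\,d(\hat\mu_n-\mu)+\int\psi\,d(\hat\nu_n-\nu)+O(Q_0).
\]
The functions $\varphi,\psi$ are deterministic and have bounded oscillation on the supports of $\mu,\nu$. So the two integrals have expected absolute value $O(n^{-1/2})=O(r_n)$. \qed

\subsection{Proof of Proposition~\ref{prop:plane}}

Here positive constants $c,C$ depend on $\ell,L$ and may change from line to line. Put mass $n^{-1/3}$ at the origin, and split the remaining mass equally between the \emph{outer} atoms $\e_1,-\e_1,\e_2$. Let $\mu$ be the convolution of this measure with the uniform law on the disc of radius $1/n$. Write $\nabla\hat f=L(\mathrm{id}+\nabla g)$, where $g\in\G_{\alpha,0}$ and $\alpha=\ell/L-1$.

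Divide the target sample by $L$, round both samples to the atoms, and let $N,M$ be the resulting empirical probability measures. Put $F(g')=W_2^2((\mathrm{id}+\nabla g')_\sharp N,M)$. Rounding changes the square root of the rescaled objective by at most $2/n$. So $F(g)\le\inf_{\G_{\alpha,0}}F+C/n$.

By the central limit theorem, for suitable $c,C$ the following event has probability at least $1/3$ for large $n$: all weights of $N$ and $M$ are within $Cn^{-1/2}$ of their means, and $M_{\e_2}-N_{\e_2}\ge cn^{-1/2}$. We work on this event.

Let $\pi^0$ be the plan that sends the surplus of each outer atom to the origin, fills the deficit of each outer atom from the origin, and leaves all other mass in place. It exists because $n^{-1/3}\gg n^{-1/2}$. It is optimal between $N$ and $M$, because $\|a-b\|^2\ge\one\{a\ne0\}+\one\{b\ne0\}$ for distinct atoms. In particular $F(0)\le Cn^{-1/2}$.

Let $K=4/|\alpha|$ and let $s>0$ be small. Consider the data $u_0=0$, $w_0=s\e_2$ at the origin, and $u_a=-Ks^2/2$, $w_a=-Ks^2a$ at the outer atoms. For $\beta=0$, condition \eqref{eq:interp} reads
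\[
u_a-u_b+\dotp{w_a}{b-a}\ge\frac{\|w_a-w_b\|^2}{2|\alpha|}.
\]
For two outer atoms it holds once $Ks^2\le|\alpha|$. If one of $a,b$ is the origin and the other is not, the left side is at least $Ks^2/2$, and the right side is at most $2s^2/|\alpha|$ once $Ks\le1$. So the data are feasible. Evaluating them against $\pi^0$ gives
\[
\inf F\le F(0)-csn^{-1/2}+Cs^2n^{-1/3}+Cs^4 .
\]
Taking $s$ to be a small multiple of $n^{-1/6}$, we get $F(g)\le F(0)-cn^{-2/3}$.

Now let $w_a=\nabla g(a)$, and let $\pi$ be an optimal plan for $F(g)$. Optimality of the map $\mathrm{id}+\nabla g$ gives
\[
\sum_aN_a\|w_a\|^2\le\big(\sqrt{F(g)}+\sqrt{F(0)}\big)^2\le Cn^{-1/2}.
\]
Distinct atoms are at distance at least $1$, so $\sum\pi_{ab}\|a-b\|\le\sum\pi_{ab}\|a-b\|^2\le Cn^{-1/2}$. Expanding the square in $F(g)$, we find
\[
F(g)\ge F(0)-Cn^{-1/2}\max_a\|w_a\| .
\]
Thus $\max_a\|w_a\|\ge cn^{-1/6}$. The outer atoms have $\|w_a\|\le Cn^{-1/4}$, so $\|w_0\|\ge cn^{-1/6}$.

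Adding the interpolation conditions for $(a,b)$ and $(b,a)$ gives
\[
\dotp{w_a-w_b}{a-b}\le-\|w_a-w_b\|^2/|\alpha| .
\]
Sum this over the pairs $(\e_1,0)$ and $(-\e_1,0)$. The vector $w_0$ cancels on the left, which leaves $\dotp{w_{\e_1}-w_{-\e_1}}{\e_1}\le-cn^{-1/3}$. Let $\bar a=\sum_aN_aa$. Every term of the following double sum is nonpositive, so
\[
\sum_aN_a\dotp{a-\bar a}{w_a}=\frac12\sum_{a,b}N_aN_b\dotp{a-b}{w_a-w_b}\le-cn^{-1/3}.
\]
As in \eqref{eq:mean}, $\|\sum_aN_aw_a\|\le Cn^{-1/2}$. Moreover $\nabla g$ is $1$-Lipschitz, and hence bounded on $[-2,2]^2$. It follows that, under either $\mu$ or $\hat\mu_n$, the integral of $\dotp x{\nabla g}$ is at most $-cn^{-1/3}$ and the integral of $\|\nabla g\|^2$ is at most $Cn^{-1/2}$. Finally,
\[
\|x-\nabla\hat f(x)\|^2-\|x-T(x)\|^2=2L(L-1)\dotp x{\nabla g(x)}+L^2\|\nabla g(x)\|^2,
\]
and $|\int\|x-T(x)\|^2d(\hat\mu_n-\mu)|\le Cn^{-1/2}$. Since $L\ne1$, both claims follow. \qed

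\subsection{Proof of Proposition~\ref{prop:line}}

Sort the samples as $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$. The monotone plan is optimal for every convex potential. So $z_i=\hat f'(x_i)$ minimizes $\sum_i(z_i-y_i)^2$ subject to
\[
\ell(x_{i+1}-x_i)\le z_{i+1}-z_i\le L(x_{i+1}-x_i).
\]
Let $h_i=z_i-T(x_i)$. Soft thresholding $h$ moves each increment $h_{i+1}-h_i$ towards zero without crossing it. This preserves the constraints, because $T$ satisfies them. First-order optimality gives $\sum_i(z_i-y_i)\sign h_i\le0$, and so
\[
\frac1n\sum_i|h_i|\le\frac1n\sum_i|y_i-T(x_i)|=W_1(T_\sharp\hat\mu_n,\hat\nu_n).
\]
The function $\hat f'-T$ is $L$-Lipschitz, hence
\[
\|\hat f'-T\|_{L^1(\mu)}\le W_1(T_\sharp\hat\mu_n,\hat\nu_n)+LW_1(\hat\mu_n,\mu).
\]
On the line, $W_1$ is the $L^1$ distance between distribution functions, so the right side has expectation at most $CLn^{-1/2}$. The right side is also at most $2L$, so $|\hat f'-T|\le3L$ on $[0,1]$. Therefore $|\widehat W^2-W_2^2(\mu,\nu)|\le C(L,B)\|\hat f'-T\|_{L^1(\mu)}$, which completes the proof. \qed

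\end{document}
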